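# Two-Sided Bounds for Weighted Optimal Transport between Linear and Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal transport between stationary processes when the cost is the variance of their filtered difference. For two Gaussian processes the value is known to be a weighted Hellinger distance between the spectra. We determine the value when one process is Gaussian and the other is a scalar linear process driven by non-Gaussian i.i.d. noise, up to constants that depend only on the law of the noise. The Hellinger term must be supplemented by finitely many explicit integrals over resonant frequencies. The spectral densities and the weight are arbitrary, and the weight need not be integrable. The noise has finite moments of all orders. For the upper bound it must also have a nonzero fourth cumulant, or be symmetric, or have an absolutely continuous component. For such noises we characterize the rational filters with poles on the unit circle for which the distance is finite.

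## I. Introduction

Optimal transport between stationary processes goes back to the $\bar\rho$ distance of Gray, Neuhoff and Shields [1], who computed it for scalar Gaussian processes. Zorzi [2] introduced a filter in the cost. For multivariate Gaussian processes he obtained a weighted form of the Hellinger distance of [3], which has been applied to spectral estimation [2], [4]. He also proposed this formulation as a route to non-Gaussian processes.

Much less is known outside the Gaussian case. The spectral formula remains a lower bound [1], [5]. Optimal couplings have been constructed for special pairs of processes [6], [7], and their estimation from data has been studied [8]. A filter changes the problem substantially, because filtering can bring a process close to a Gaussian one [9]. Wasserstein central limit theorems [10]–[14] quantify this effect for sums of independent vectors. Strong approximations [15], [16] do so for the integrator, in the maximum norm over a growing horizon. To our knowledge, no earlier result gives the size of the distance for a general filter, even between binary and Gaussian white noise.

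The present paper gives this size for scalar linear processes. Let $x$ be driven by i.i.d. noise with finite moments and cumulants $\kappa_l$, let $y$ be Gaussian, and let $\Omega$ be the weight. If $\kappa_4\neq0$, our result reads

$$d_\Omega(x,y)^2\asymp\int_{\mathbb T}\Omega\big(\Phi_x^{1/2}-\Phi_y^{1/2}\big)^2+\kappa_3^2J_3(\Omega\Phi_x)+J_4(\Omega\Phi_x).$$

Here $J_l(F)$ is the average of $\min_iF(\vartheta_i)$ over the frequencies with $\vartheta_1+\dots+\vartheta_l=0$. The constants depend only on the noise law, so the estimate is uniform over all filters and spectra. A similar formula holds when $\kappa_4=0$, provided that the noise is symmetric or has an absolutely continuous component.

Then, we apply the formula to filters with poles on the unit circle. For instance, if $\kappa_3\kappa_4\ne0$, an undamped oscillator driven by the noise is at finite distance from the one driven by Gaussian noise at every frequency in $(0,\pi)$ except $2\pi/3$.

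The proofs use several known ideas. Lemma 3.1 is a multiscale form of Talagrand's inequality [17], related to arguments in [10], [12]. Lemma 3.2 combines Lindeberg's method with the decision-feedback bound for channels with intersymbol interference [18]. Lemma 3.3 uses Cotlar's identity [19] and the error feedback of noise-shaping quantizers. Proposition 4.2 follows the Fisher information estimates of [20], [11], with the cumulant expansion of [21].

The paper is organized as follows. Section II states the main theorem and proves the lower bound. Section III contains the entropy estimates, and Section IV uses them to prove the upper bound. Section V treats band-pass filters and filters with poles on the unit circle. Section VI concludes.

We use the following notation. $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries the normalized Lebesgue measure, $|E|$ is the measure of a set, and $\hat f(t)$ are the Fourier coefficients of $f$. A *weight* is an even measurable function $F:\mathbb T\to[0,\infty)$. For bounded $F$ and finite $S\subset\mathbb Z$, put $F_S=[\hat F(t-t')]_{t,t'\in S}$, and write $F_N$ when $S=\{1,\dots,N\}$. For a bounded weight $f$ and $l\ge2$,

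$$\langle f\rangle_l:=\sum_t\hat f(t)^l=\int_{\mathbb T^{l-1}}f(\vartheta_1)\cdots f(\vartheta_{l-1})f(\vartheta_1+\dots+\vartheta_{l-1}).$$

For even $K$ and complex $f\in L^2$, $\|f\|_{(K)}$ is the $\ell^K$ norm of $\hat f$. Its $K$-th power is the squared $L^2$ norm of the $K/2$-fold convolution of $f$. Hence

$$|f|\le f'\quad\Longrightarrow\quad\|f\|_{(K)}\le\|f'\|_{(K)}.\tag{1}$$

The symbol $\star$ denotes convolution of sequences, $\delta_0$ the unit impulse, and $\|\cdot\|$ the Euclidean or $\ell^2$ norm. Relative entropy and mutual information are $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$. A law on $\mathbb R$ is *standardized* if it has mean zero, variance one and finite moments of all orders. The standard Gaussian law is $\gamma$, and $g,z$ are independent standard Gaussian variables, vectors or white noises. Constants $c,C>0$ may change from line to line. They never depend on a weight, a matrix or a dimension.

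## II. Transportation distance between linear and Gaussian processes

Let $x,y$ be real zero-mean stationary processes with spectral densities $\Phi_x,\Phi_y$. Let $\mathcal P$ be the set of all their jointly stationary couplings. Under each of these, $x-y$ has a spectral density $\Phi_{x-y}\le2\Phi_x+2\Phi_y$. For a weight $\Omega$ we define

$$d_\Omega(x,y)^2=\inf_{\mathcal P}\int_{\mathbb T}\Omega\,\Phi_{x-y}\in[0,\infty].\tag{2}$$

If $\Omega=|H|^2$ for a BIBO filter $H$, the integral is the cost of [2]. Two stationary couplings with a common marginal can be glued, by making the other two processes conditionally independent. The result is stationary, so $d_\Omega$ satisfies the triangle inequality. Since $|\Phi_{xy}|^2\le\Phi_x\Phi_y$, we have

$$d_\Omega(x,y)^2\ge h_\Omega(\Phi_x,\Phi_y)^2:=\int_{\mathbb T}\Omega\big(\Phi_x^{1/2}-\Phi_y^{1/2}\big)^2.\tag{3}$$

Equality holds for Gaussian processes, as one sees by passing one white noise through $\Phi_x^{1/2}$ and $\Phi_y^{1/2}$.

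*Example.* The integrator has the non-integrable weight $\Omega=|1-e^{-\mathrm i\vartheta}|^{-2}$. For every coupling and every $n$,

$$\mathbb E\Big|\sum_{t=1}^n(x_t-y_t)\Big|^2\le4\int_{\mathbb T}\Omega\,\Phi_{x-y}.$$

Thus a finite distance keeps the partial sums within a bounded mean-square error at all times.

Let $e$ be i.i.d. with a standardized non-Gaussian law $\mu$ and cumulants $\kappa_l$. Let $K$ be the least even integer $K\ge4$ with $\kappa_K\ne0$. It exists, since otherwise $e_0-e_1$ would be Gaussian, and so would $e_0$ by Cramér's theorem. Put $\mathcal K=\{l:3\le l\le K,\ \kappa_l\neq0\}$ and

$$J_l(F)=\int_{\mathbb T^{l-1}}\min\{F(\vartheta_1),\dots,F(\vartheta_{l-1}),F(\vartheta_1+\dots+\vartheta_{l-1})\}=\int_0^\infty\langle\mathbf 1_{\{F>\lambda\}}\rangle_l\,d\lambda.\tag{4}$$

**Theorem 2.1.** *Assume that $\kappa_4\ne0$, or that $\mu$ is symmetric, or that $\mu$ has a nonzero absolutely continuous component. There are $c,C>0$, depending only on $\mu$, with the following property. Let $x=w\star e$ with real $w\in\ell^2$, let $y$ be a zero-mean Gaussian stationary process with a spectral density, and let $\Omega$ be any weight. Then*

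$$c\,\mathcal J\le d_\Omega(x,y)^2\le C\,\mathcal J,\qquad\mathcal J=h_\Omega(\Phi_x,\Phi_y)^2+\sum_{l\in\mathcal K}J_l(\Omega\Phi_x).$$

*The lower bound holds for every standardized non-Gaussian $\mu$.*

We first reduce the claim to white noise. Write $d_F(\mu,\mu')$ for the distance between i.i.d. processes with marginals $\mu,\mu'$. Put $F=\Omega\Phi_x$ and $x^G=w\star g$. By gluing, every stationary coupling of $x,x^G$ comes from one of $e,g$, and then $\Phi_{x-x^G}=\Phi_x\Phi_{e-g}$. Therefore $d_\Omega(x,x^G)=d_F(\mu,\gamma)$. By (3) and the triangle inequality,

$$\max\{h_\Omega,\tfrac12d_F(\mu,\gamma)\}\le d_\Omega(x,y)\le h_\Omega+d_F(\mu,\gamma).\tag{5}$$

It remains to compare $d_F(\mu,\gamma)^2$ with $\sum_{l\in\mathcal K}J_l(F)$. The lower bound follows by applying the next result to $E=\{F>\lambda\}$ and integrating in $\lambda$.

**Proposition 2.1.** *For every stationary coupling of $e,g$ and every measurable $E=-E\subset\mathbb T$,*

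$$\int_E\Phi_{e-g}\ge c\sum_{l\in\mathcal K}\langle\mathbf 1_E\rangle_l.$$

*Proof.* Let $\delta=|E|>0$, $p=\hat{\mathbf 1}_E$ and $\Gamma_r=\langle\mathbf 1_E\rangle_r$. Then $0\le\Gamma_r\le\delta^{r-1}$ and $\Gamma_K\ge p_0^K=\delta^K$. Choose $l\in\mathcal K$ with $\Gamma_l$ largest. Put

$$X=p\star e,\qquad Y=p\star g,\qquad\Delta=X-Y,\qquad\epsilon^2=\mathbb E\Delta_0^2=\int_E\Phi_{e-g}.$$

Let $P$ be the monic Hermite polynomial of degree $l$ for the variance $\delta$. Then $\mathbb EP(Y_0)=0$. The cumulants of $X_0$ are $\kappa_r\Gamma_r$, so $\mathbb EP(X_0)$ is $l!$ times the coefficient of $a^l$ in $\exp(\sum_{r\ge3}\kappa_r\Gamma_ra^r/r!)$. Thus $\mathbb EP(X_0)=\kappa_l\Gamma_l+O(\Gamma_l^2)$.

We apply Taylor's formula, distinguishing whether or not $\max(|X_0|,|Y_0|)\le1$:

$$|P(X_0)-P(Y_0)-P'(Y_0)\Delta_0|\le C\big(\Delta_0^2+X_0^{2K+2}+Y_0^{2K+2}\big).$$

The last two terms have expectation at most $C\delta^{K+1}$, by the Marcinkiewicz–Zygmund inequality.

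The centered process $P'(Y_t)$ has covariances $l\,l!\,p_t^{l-1}$, so its spectral mass on $E$ is $l\,l!\,\Gamma_l$. The spectrum of $\Delta$ is carried by $E$. Hence $|\mathbb EP'(Y_0)\Delta_0|\le C\epsilon\Gamma_l^{1/2}$, and

$$|\kappa_l|\Gamma_l\le C\big(\Gamma_l^2+\delta^{K+1}+\epsilon\Gamma_l^{1/2}+\epsilon^2\big).$$

The first two terms are at most $C\delta\Gamma_l$. Therefore $\epsilon^2\ge c\Gamma_l$ whenever $\delta\le\delta_*$, for a small constant $\delta_*$. If $\delta>\delta_*$, a symmetric subset of measure $\delta_*$ gives $\epsilon^2\ge c\delta_*^K$. This suffices because $\Gamma_r\le1$. ∎

## III. Entropy estimates for filtered noise

In Sections III and IV, $K\ge4$ is any fixed even integer.

Let $\eta\in\mathbb R^n$ be a random vector with mean zero and identity covariance, independent of $z$. For a matrix $R\ge0$ define

$$\mathcal D(R)=D\big(R^{1/2}\eta+z\,\big\|\,R^{1/2}g+z\big)=\tfrac12\log\det(I+R)-I(\eta;R^{1/2}\eta+z).\tag{6}$$

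By the polar decomposition, two observations with matrices $R,R'$ and independent noises are an orthogonal image of one observation with matrix $R+R'$, together with an independent Gaussian vector. Their joint relative entropy is thus $\mathcal D(R+R')$. In particular, $\mathcal D$ is nondecreasing.

**Lemma 3.1.** *For every matrix $F\ge0$, the infimum over couplings of $\eta$ and $g$ satisfies*

$$\inf\mathbb E\,(\eta-g)^TF(\eta-g)\le40\int_0^\infty\mathcal D(F^2/\lambda^2)\,d\lambda.$$

*Proof.* We may take $F$ diagonal. Fix $L$ such that $2^L$ exceeds its entries. Put $R_j=4^{-j}F^2$ for $|j|\le L$, $R_{L+1}=0$ and $P_j=(I+R_j)^{-1}$. For $j=L,L-1,\dots,-L$, observe $(R_j-R_{j+1})^{1/2}\eta+z_j$, with independent noises.

Let $u_j$ be the normalized linear innovations. The linear least-squares estimate of $\eta$ is

$$\hat\eta=\sum_j(P_{j+1}-P_j)^{1/2}u_j,$$

with error covariance $P_{-L}$. The relative entropy of $(u_L,\dots,u_j)$ from the standard Gaussian law is $\mathcal D(R_j)$.

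Talagrand's inequality [17] states that the triangular map $T$ from a law $\rho$ to the standard Gaussian satisfies $\int\|T(u)-u\|^2d\rho\le2D(\rho\|\gamma^{\otimes n})$. Apply it to the law of $u_j$ given $u_{>j}$, and use the chain rule. We obtain independent standard Gaussian vectors $v_j$ with $\mathbb E\|u_j-v_j\|^2\le2\mathcal D(R_j)$. With one more independent standard Gaussian vector $v$, put

$$\hat g=\sum_j(P_{j+1}-P_j)^{1/2}v_j,\qquad g=\hat g+P_{-L}^{1/2}v.$$

Then $g$ is standard Gaussian. Let $\omega>0$ be an entry of $F$, and let $p_j$ be the corresponding entry of $P_j$. We have

$$\sum_j\omega2^{-j}(p_{j+1}-p_j)\le\sum_{2^j\le\omega}\frac{4\cdot2^j}{\omega}+\sum_{2^j>\omega}\frac{\omega^3}{8^j}\le10.$$

The Cauchy–Schwarz inequality in each coordinate gives

$$\mathbb E\,(\hat\eta-\hat g)^TF(\hat\eta-\hat g)\le20\sum_j2^j\mathcal D(R_j)\le40\int_0^\infty\mathcal D(F^2/\lambda^2)\,d\lambda.$$

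Each of $\eta-\hat\eta$ and $g-\hat g$ has cost $\operatorname{tr}FP_{-L}\le n2^{-L}$. Let $L\to\infty$. ∎

The next estimate imposes no bound on $R$ and no smoothness on the noise. Let $a_j$ be the columns of $R^{1/2}$, and put

$$M_i=I+\sum_{j>i}a_ja_j^T,\qquad c_{ij}=a_i^TM_i^{-1}a_j\ \ (j\ge i),\qquad s_i=c_{ii}.$$

These numbers solve a prediction problem:

$$s_i=\min_v\Big\{\Big\|a_i-\sum_{j>i}v_ja_j\Big\|^2+\|v\|^2\Big\},\qquad\text{with minimizer }v_j=c_{ij}.\tag{7}$$

**Lemma 3.2.** *Let the $\eta_i$ be i.i.d., with a standardized law whose first $K-1$ moments are those of $\gamma$. Then $\mathcal D(R)\le C\sum_{i\le j}c_{ij}^K$.*

*Proof.* For $s_i>0$ put $b_{ij}=c_{ij}/\sqrt{s_i}$. We have $\log\det(I+R)=\sum_i\log(1+s_i)$, and

$$\sum_{j>i}b_{ij}^2+\frac{\|M_i^{-1}a_i\|^2}{s_i}=1,\qquad b_{ij}^2\le s_j,\qquad\sum_{i<j}\frac{c_{ij}^2}{1+s_i}\le s_j.\tag{8}$$

The first relation follows from the definition of $M_i$. The second follows from Cauchy–Schwarz and $M_i\ge M_j$. The third sum telescopes, since its terms equal $a_j^T(M_i^{-1}-M_{i-1}^{-1})a_j$.

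*Truncation.* Fix a small $s_*\in(0,1)$. Let $B_j=\{s_j\eta_j^2\le1\}$ if $s_j\le s_*$, and let $B_j$ be empty otherwise. Put $\bar\eta_j=\eta_j-\mathbb E[\eta_j|B_j]$ on $B_j$, and $\bar\eta_j=0$ elsewhere. Then $\bar\eta_j$ is centered and $\sqrt{s_j}\,|\bar\eta_j|\le2$. Since $\mathbb E\eta_j^{2K}<\infty$,

$$\mathbb P(B_j^c)\le Cs_j^K,\qquad|\mathbb E\bar\eta_j^l-\mathbb E\eta_j^l|\le Cs_j^{K-l/2}\quad(1\le l\le K).\tag{9}$$

If $s_j\le s_*$, the same bound holds with $\mathbb E[\bar\eta_j^l|B_j]$ in place of $\mathbb E\bar\eta_j^l$. Let $\zeta_j$ record whether $B_j$ occurs and, if it does not, the value of $\eta_j$. Then $\eta_j-\bar\eta_j$ is a function of $\zeta_j$. With $y=R^{1/2}\eta+z$,

$$I(\eta;y)\ge I(\eta;y|\zeta)=\sum_iI(\eta_i;y\,|\,\eta_{<i},\zeta).\tag{10}$$

*Reduction to a scalar channel.* Fix $i$ with $0<s:=s_i\le s_*$. From $(y,\eta_{<i},\zeta)$ one can compute $\sqrt s\,\bar\eta_i+V$, where

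$$V=\sum_{j>i}b_{ij}\bar\eta_j+s^{-1/2}a_i^TM_i^{-1}z.$$

Let $X$ be independent of $V$, with the law of $\bar\eta_i$ given $B_i$, and put $T=\sqrt sX+V$. The variables $\eta_{<i}$ and $\zeta_j$, $j\ne i$, are independent of $\eta_i$. By data processing, the $i$-th term of (10) is therefore at least $\mathbb P(B_i)I(X;T)$.

Let $\phi_v$ be the density of $N(0,v)$. We use the variational formula for relative entropy, with the test function $\log[\phi_1(T-\sqrt sX)/\phi_{1+s}(T)]$, and the inequality $\log a\le a-1$. This gives

$$I(X;T)\ge\tfrac12\log(1+s)+\frac{s(\mathbb EX^2-\mathbb EV^2)}{2(1+s)}-\mathbb E\psi(T),\qquad\psi(t)=\frac{\mathbb E\phi_1(t-\sqrt sX)}{\phi_{1+s}(t)}-1.\tag{11}$$

Put $\rho_i=\sum_{j>i}b_{ij}^2s_j^{K-1}$. By (8) and (9), the middle term is $O(s^K+s\rho_i)$.

*Estimate of $\mathbb E\psi(T)$.* The function $\psi(t)+1$ is the value at $\tau=\sqrt s$ of

$$\Psi(\tau,t)=\sqrt{1+\tau^2}\,\exp\Big(-\frac{\tau^2t^2}{2(1+\tau^2)}\Big)\,\mathbb E\,e^{\tau tX-\tau^2X^2/2}.$$

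If $X$ were standard Gaussian, $\Psi$ would equal one. Hence, for $1\le l<K$, the Taylor coefficient of $\tau^l$ is a polynomial in $t$ whose coefficients are $O(s^{K-l/2})$, by (9). For $0\le\tau\le\sqrt s$ we have $|\tau X|\le2$. Thus $|\partial_\tau^K\partial_t^r\Psi|\le Ce^{3|t|}\,\mathbb E(1+|X|)^K$ for $r\le K$. Taylor's formula in $\tau$ yields

$$|\psi^{(r)}(t)|\le Cs^{K/2}e^{3|t|},\qquad0\le r\le K.$$

Now replace the summands $\sqrt sX$ and $b_{ij}\bar\eta_j$ of $T$, one at a time, by centered Gaussians with variances $s$ and $b_{ij}^2$. The final law is $N(0,1+s)$, under which $\psi$ has mean zero. All summands are centered, they are Gaussian or bounded by $2$, and their total variance is bounded. So $\mathbb Ee^{3|\cdot|}\le C$ for all intermediate sums, also with one summand omitted.

Expand each replacement to order $K$. Use (9), and note that $|b_{ij}|^ls_j^{K-l/2}\le b_{ij}^2s_j^{K-1}$ for $l\ge2$. We obtain

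$$|\mathbb E\psi(T)|\le Cs^{K/2}\Big(s^{K/2}+\rho_i+\sum_{j>i}b_{ij}^K\Big)\le C\Big(s_i\rho_i+\sum_{j\ge i}c_{ij}^K\Big).$$

*Summation.* By (9) and (11), the last expression also bounds the amount by which the $i$-th term of (10) falls below $\frac12\log(1+s_i)$. The third relation in (8) gives $\sum_{i:\,0<s_i\le s_*}s_i\rho_i\le2\sum_js_j^K$. For the remaining indices, $\log(1+s_i)\le Cs_i^K$. The claim follows from (6). ∎

We now estimate these coefficients for a stationary problem in which only a random subset of the samples is present. Let $\xi_t$ be i.i.d. Bernoulli variables with mean $q\in(0,1]$, and put $S_N=\{1\le t\le N:\xi_t=1\}$.

**Lemma 3.3.** *Let $\eta$ be as in Lemma 3.2, let $R$ be a bounded weight, and put $u=\log(1+R)$. Then*

$$\limsup_{N\to\infty}\frac1N\,\mathbb E\,\mathcal D(R_{S_N})\le C\,\|u+u^2\|_{(K)}^K,$$

*where $C$ depends only on $K$, $q$ and the law of $\eta_1$.*

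*Proof.* By (6) and Szegő's theorem [22], the left side is at most $\frac12\int u$. Since $\int u\le\|u+u^2\|_{(K)}$, we may assume that $\int u$ is smaller than any given constant.

Let $r$ be the sequence of Fourier coefficients of $\sqrt R$. Let $c$ minimize

$$Q(v)=\|r\star(\delta_0-v)\|^2+\|v\|^2$$

over $v\in\ell^2$ supported on $\{t\ge1:\xi_t=1\}$, and put $s=Q(c)$. After a shift, problem (7) at a site $i\in S_N$ has the law of this problem restricted to $t\le N-i$. The restricted minimizers converge to $c$ in $\ell^2$, and all the minima are at most $Q(0)$. By Lemma 3.2 and dominated convergence, it suffices to bound $\mathbb E[s^K+\|c\|_{\ell^K}^K]$.

*Prediction from all samples.* Let $a$ minimize $q\|r\star(\delta_0-a)\|^2+\|a\|^2$ over sequences supported on $t\ge1$. Call the minimum $s_0$, and put $h=r\star(\delta_0-a)$. Then

$$q\|h\|^2+\|a\|^2=s_0,\qquad q\,(r\star h)_t=a_t\quad(t\ge1).\tag{12}$$

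Put $u_0=\log(1+qR)\le u$, let $\tilde u_0$ be its conjugate function, and set $f=(u_0+\mathrm i\tilde u_0)/2$. By the Szegő–Kolmogorov formula [22], $1+s_0=\exp\int u_0$, and $\delta_0-a$ is the coefficient sequence of $\sqrt{1+s_0}\,e^{-f}$. In particular $s_0\le2\int u$.

The function $4f^2=u_0^2-\tilde u_0^2+2\mathrm iu_0\tilde u_0$ is analytic, with mean $(\int u_0)^2$. Away from the origin, the Fourier coefficients of its real and imaginary parts have equal moduli. By (1) and $2|u_0\tilde u_0|\le2u_0^2+\tilde u_0^2/2$,

$$\|\tilde u_0^2\|_{(K)}\le\|u_0^2\|_{(K)}+\Big(\int u_0\Big)^2+2\|u_0\tilde u_0\|_{(K)}\le4\|u_0^2\|_{(K)}+\tfrac12\|\tilde u_0^2\|_{(K)}.$$

These norms are finite because $\tilde u_0\in L^4$. Hence $\|\tilde u_0^2\|_{(K)}\le8\|u_0^2\|_{(K)}$. Moreover $\|f\|_{(K)}\le\|u_0\|_{(K)}$, and $|e^{-f}-1+f|\le|f|^2/2$ because $\operatorname{Re}f\ge0$. Using (1) again,

$$s_0+\|a\|_{\ell^K}\le C\|u+u^2\|_{(K)}.\tag{13}$$

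*Prediction from the available samples.* We pass the error made at each site on to later sites. Define recursively, for $t\ge1$,

$$b_t=a_t+\sum_{0<t'<t}a_{t-t'}n_{t'},\qquad v^*_t=\xi_tb_t/q,\qquad n_t=b_t-v^*_t.$$

The $n_t$ are martingale differences and $|n_t|\le|b_t|/q$. Write $[\,\cdot\,]=(\mathbb E\|\cdot\|^{2K})^{1/2K}$ for random sequences. Burkholder's square function inequality in Hilbert space [23] gives

$$[k\star n]\le C\|k\|\,[n]\qquad\text{for deterministic }k\in\ell^2.\tag{14}$$

For $n$ truncated at any finite time, it follows that $[n]\le q^{-1}\|a\|(1+C[n])$. Since $\|a\|^2\le s_0$ is small, $[n]\le C\sqrt{s_0}$, also without truncation. By construction,

$$\delta_0-v^*=(\delta_0-a)\star(\delta_0+n),\qquad v^*-\xi a/q=\xi\,(a\star n)/q.$$

By (12), on admissible sequences $Q(v)$ differs from

$$Q_1(v)=\|r\star(\delta_0-v)-h\|^2+\|v-\xi a/q\|^2$$

by a quantity independent of $v$. Therefore

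$$Q_1(c)\le Q_1(v^*)\le\|h\star n\|^2+q^{-2}\|a\star n\|^2,$$

and (14) gives $\mathbb EQ_1(c)^K\le Cs_0^{2K}$. Finally, $\|c\|_{\ell^K}\le q^{-1}\|a\|_{\ell^K}+Q_1(c)^{1/2}$ and $s\le Cs_0+2Q_1(c)$. The claim follows from (13). ∎

## IV. Construction of the coupling

We begin with two reductions, valid for standardized laws $\mu,\mu'$.

First, it suffices to treat bounded weights. The stationary couplings form a weakly compact set. On this set the covariances of the difference are continuous, by uniform integrability, and its spectral density $\Phi$ is at most $4$. Hence $\int\min(F,n)\Phi$ is continuous. If $d_{\min(F,n)}^2\le B$ for all $n$, the nested compact sets $\{\int\min(F,n)\Phi\le B\}$ have a common point. Thus $d_F^2\le B$.

Second, it suffices to couple finite blocks. Take a coupling of $\mu^{\otimes N}$ and $\mu'^{\otimes N}$ with difference $\Delta$. Concatenate independent copies and apply a uniform random shift. The result is a stationary coupling, with $\Phi=N^{-1}\mathbb E|\sum_t\Delta_te^{-\mathrm it\vartheta}|^2$. Hence

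$$d_F(\mu,\mu')^2\le N^{-1}\,\mathbb E\,\Delta^TF_N\Delta.\tag{15}$$

**Proposition 4.1.** *Let $\mu=(1-q)\mu_0+q\pi$ and $\mu'=(1-q)\mu_0+q\pi'$ be standardized laws, where $0<q\le1$ and $\mu_0,\pi,\pi'$ are probability laws. Suppose that $\pi$ and $\pi'$ have the first $K-1$ moments of the same nondegenerate Gaussian law. Then $d_F(\mu,\mu')^2\le CJ_K(F)$ for every weight $F$.*

*Proof.* By the triangle inequality we may take $\pi'=N(m,\sigma^2)$. Let $F$ be bounded and draw $\xi$. Where $\xi_t=0$, give both processes the same value, drawn from $\mu_0$. On $S_N$ use $m+\sigma\eta$ and $m+\sigma g$, where the $m+\sigma\eta_t$ are i.i.d. with law $\pi$. Couple $\eta$ and $g$ by Lemma 3.1 with the matrix $F_{S_N}$.

Since $(F_S)^2\le(F^2)_S$, inequality (15) gives

$$d_F(\mu,\mu')^2\le40\sigma^2\int_0^\infty\frac1N\,\mathbb E\,\mathcal D\big((F^2/\lambda^2)_{S_N}\big)\,d\lambda.$$

The integrand is at most $\frac12\log(1+\|F\|_\infty^2/\lambda^2)$, which is integrable. Put $\chi(\rho)=\log(1+\rho^2)+\log^2(1+\rho^2)$. Fatou's lemma and Lemma 3.3 yield

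$$d_F(\mu,\mu')^2\le C\int_0^\infty\|\chi(F/\lambda)\|_{(K)}^K\,d\lambda.$$

Write $\chi(F/\lambda)=\int_0^\infty\chi'(\rho)\mathbf 1_{\{F>\rho\lambda\}}\,d\rho$. By Minkowski's inequality and (4), the last integral in $\lambda$ is at most

$$\Big(\int_0^\infty\chi'(\rho)\rho^{-1/K}d\rho\Big)^KJ_K(F),$$

and the factor in front is finite. ∎

The odd cumulants require a different estimate. We prove it for laws that already contain a Gaussian summand.

**Proposition 4.2.** *Let $\nu$ be the standardized law of $\varepsilon+\sigma g$, where $0<\sigma<1$ and $\varepsilon$ is independent of $g$ and takes finitely many values. Let $\kappa_l$ be the cumulants of $\nu$. Then, for every weight $F$,*

$$d_F(\nu,\gamma)^2\le C\Big(\sum_{l=3}^{K-1}\kappa_l^2J_l(F)+J_K(F)\Big).$$

*Proof.* Let $F$ be bounded, $\eta\sim\nu^{\otimes N}$ and $R=(F^2/\lambda^2)_N$. Put $G=R(I+\sigma^2R)^{-1}\le\sigma^{-2}I$, and let $A_i$ be the columns of $G^{1/2}$. After whitening the Gaussian part, $\mathcal D(R)$ is the relative entropy of $y=\sum_iA_i\varepsilon_i+z$ from $N(0,\Sigma)$, where $\Sigma=I+(1-\sigma^2)G$.

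The score of $y$ is $-\mathbb E[z|y]$. With $Z_i=A_i^Tz$, the Gaussian logarithmic Sobolev inequality [24] gives

$$\mathcal D(R)\le\tfrac12\mathbb E\big\|\Sigma^{1/2}\,\mathbb E[\Sigma^{-1}y-z\,|\,y]\big\|^2\le\tfrac12\mathbb E\Big\|\sum_iA_i\,\mathbb E[\varepsilon_i-(1-\sigma^2)Z_i\,|\,y]\Big\|^2.\tag{16}$$

There is a bounded, compactly supported function $k$ such that, for every smooth $f$,

$$\mathbb E\,\varepsilon f(\varepsilon)=(1-\sigma^2)\mathbb Ef'(\varepsilon)+\sum_{l=3}^{K-1}\frac{\kappa_l}{(l-1)!}\mathbb Ef^{(l-1)}(\varepsilon)+\int k(a)f^{(K-1)}(a)\,da.\tag{17}$$

Indeed, for polynomials of degree at most $K-2$ this is the moment–cumulant recursion. Taylor's formula with integral remainder gives the general case.

Apply (17) to $f(a)=\mathbb E\,\varphi(\sum_{j\ne i}A_j\varepsilon_j+aA_i+z)$, with $\varphi$ bounded and measurable. Put $\mathcal E_i(b)=\exp(bZ_i-b^2G_{ii}/2)$. A Gaussian shift shows that $f(\varepsilon_i+b)=\mathbb E[\varphi(y)\mathcal E_i(b)|\varepsilon_i]$. Hence $\varepsilon_i-(1-\sigma^2)Z_i$ has the same conditional expectation given $y$ as

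$$\sum_{l=3}^{K-1}\frac{\kappa_l}{(l-1)!}\,\mathcal E_i^{(l-1)}(0)+\int k(a)\,\mathcal E_i^{(K-1)}(a-\varepsilon_i)\,da.$$

We have $\mathbb E\,\mathcal E_i(a)\mathcal E_j(b)=e^{abG_{ij}}$. The derivatives of order $l-1$ at zero therefore have covariances $(l-1)!\,G_{ij}^{l-1}$. Those of order $K-1$, at bounded arguments, have covariances $O(|G_{ij}|^{K-1})$. We insert this in (16), remove the conditioning by Jensen's inequality, and use $A_i^TA_j=G_{ij}$:

$$\mathcal D(R)\le C\Big(\sum_{l=3}^{K-1}\kappa_l^2\sum_{i,j}G_{ij}^l+\sum_{i,j}G_{ij}^K\Big).$$

For bounded weights $\alpha,\beta$, the squared Frobenius norm of $\alpha_N\beta_N-(\alpha\beta)_N$ is at most $\|\alpha\|_\infty^2\sum_t\min(|t|,N)\hat\beta(t)^2=o(N)$. Take $\alpha=1+\sigma^2F^2/\lambda^2$ and $\beta=1/\alpha$. It follows that $G$ is within Frobenius distance $o(\sqrt N)$ of the Toeplitz matrix with symbol

$$G_\lambda=\frac{F^2}{\lambda^2+\sigma^2F^2}\le\sigma^{-2}\min(1,F^2/\lambda^2).$$

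Thus $N^{-1}\sum_{i,j}G_{ij}^l\to\langle G_\lambda\rangle_l$. Since $\int_0^\infty\prod_i\min(1,F(\vartheta_i)^2/\lambda^2)\,d\lambda\le2\min_iF(\vartheta_i)$, we have $\int_0^\infty\langle G_\lambda\rangle_l\,d\lambda\le CJ_l(F)$. We conclude by Lemma 3.1, (15) and Fatou's lemma, as before. ∎

To connect the two propositions, call a standardized law $\mu$ *$K$-admissible* if there are $\alpha\in(0,1)$ and a probability law $\pi$ such that $\alpha\mu\le\pi\le\mu/\alpha$ and $\pi$ has the first $K-1$ moments of a nondegenerate Gaussian law.

We also recall Gauss quadrature [25]. Let $m_0=1,m_1,\dots,m_{K-1}$ be real numbers whose Hankel matrix $[m_{i+j}]_{0\le i,j<K/2}$ is positive definite. Then they are the moments of a law with $K/2$ atoms.

**Lemma 4.1.** *A standardized law $\mu$ is $K$-admissible if $K=4$, or if $\kappa_3=\dots=\kappa_{K-1}=0$, or if it has a nonzero absolutely continuous component.*

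*Proof.* In the second case take $\pi=\mu$.

In the first case, let $\mu_1,\mu_2$ be $\mu$ conditioned on small intervals around two distinct points of its support. Consider $(1-\alpha)(p\mu_1+(1-p)\mu_2)+\alpha\mu$. If the intervals and $\alpha$ are small, its third central moment has opposite signs at $p=1/4$ and $p=3/4$. It therefore vanishes for some $p$.

In the third case, consider the vectors $(m_1,\dots,m_{K-1})$ of moments of bounded, compactly supported densities. They form a convex set. By Gauss quadrature, its closure contains a neighborhood of the vector $m^\gamma$ of $\gamma$. So $m^\gamma$ is interior to a simplex whose vertices come from such densities $f_1,\dots,f_K$.

Let $p$ be the density of the absolutely continuous component, and let $x_0$ be a Lebesgue point with $p(x_0)>0$. Let $\pi_i$ be the law proportional to $f_i((x-x_0)/\epsilon)\,p(x)\,dx$. In the variable $(x-x_0)/\epsilon$, its moments tend to those of $f_i$ as $\epsilon\to0$. Fix a small $\epsilon$, and then a small $\alpha$. In that variable, $m^\gamma$ still lies in the simplex generated by the laws $(1-\alpha)\pi_i+\alpha\mu$. The corresponding mixture is bounded above and below by positive multiples of $\mu$, as required. ∎

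**Theorem 4.1.** *Let $K\ge4$ be even, and let $\mu$ be standardized and $K$-admissible. Then, for every weight $F$,*

$$d_F(\mu,\gamma)^2\le C\Big(\sum_{l=3}^{K-1}\kappa_l^2J_l(F)+J_K(F)\Big),$$

*where $C$ depends only on $\mu$ and $K$.*

*Proof.* Let $\alpha,\pi$ be as in the definition. The Hankel matrix of $\pi$ is that of a Gaussian law, so it is positive definite. Since $\mu\ge\alpha\pi$, so is that of $\mu$. It remains positive definite if the second cumulant is lowered by a small $\sigma^2$. Gauss quadrature then provides a law $\nu$, of the form in Proposition 4.2, with the same first $K-1$ moments as $\mu$.

Put $\mu_\tau=(1-\tau)\mu+\tau\nu$ and $q=\alpha/2$. For $\tau\le1/2$ we have $\mu_\tau\ge q\pi$. For $0\le\beta\le\alpha$, the measure $\pi'=\pi+\beta(\nu-\mu)$ is a probability law with the same first $K-1$ moments as $\pi$. Replacing the component $q\pi$ by $q\pi'$ turns $\mu_\tau$ into $\mu_{\tau+q\beta}$.

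Finitely many applications of Proposition 4.1 thus give $d_F(\mu,\mu_{1/2})^2\le CJ_K(F)$. The law $\nu$ has a density, so it is $K$-admissible, and the same argument bounds $d_F(\nu,\mu_{1/2})$. Proposition 4.2 and the triangle inequality complete the proof. ∎

*Proof of Theorem 2.1.* Take $K$ as in Section II. If $\kappa_4\ne0$, then $K=4$. If $\mu$ is symmetric, then $\kappa_3=\dots=\kappa_{K-1}=0$. Thus Lemma 4.1 applies under each of the three hypotheses. The claim follows from (5), Proposition 2.1 and Theorem 4.1. ∎

## V. Band-pass filters and poles on the unit circle

Our first consequence bounds the error of the Gaussian formula when both processes are non-Gaussian.

**Corollary 5.1.** *Let $x,x'$ be scalar linear processes driven by i.i.d. noises with any standardized laws. For every weight $\Omega$,*

$$h_\Omega(\Phi_x,\Phi_{x'})\le d_\Omega(x,x')\le h_\Omega(\Phi_x,\Phi_{x'})+C\int_{\mathbb T}\big(\sqrt{\Omega\Phi_x}+\sqrt{\Omega\Phi_{x'}}\big),$$

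*where $C$ depends only on the two laws.*

*Proof.* Every standardized law is $4$-admissible. Bounding the minimum in (4) by $\sqrt{F(\vartheta_1)F(\vartheta_2)}$ gives $J_l(F)\le(\int\sqrt F)^2$. Apply Theorem 4.1, (3) and the triangle inequality. ∎

Next, let $\Omega=\mathbf 1_E$ be an ideal band-pass weight with $|E|=\delta$. Suppose that $\kappa_3=0\ne\kappa_4$, as for symmetric binary noise. Theorem 2.1 gives $d_\Omega(\mu,\gamma)^2\asymp\langle\mathbf 1_E\rangle_4$, which is the additive energy of the passband. For an interval this has order $\delta^3$. If instead $E$ is formed by keeping each of many short symmetric pairs of arcs independently with probability $\delta$, the expected energy tends to $\delta^4$. Thus the distance depends on the arithmetic structure of the passband, and not only on its width.

Finally, we consider filters that are not BIBO stable.

**Corollary 5.2.** *Let $\mu$ satisfy the hypotheses of Theorem 2.1. Let $H$ be a real rational filter whose poles on the unit circle are $z_a$, with orders $r_a$. Then $d_{|H|^2}(\mu,\gamma)<\infty$ if and only if*

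$$\sum_{i=1}^l\frac1{r_{a_i}}-\min_i\frac1{r_{a_i}}>2$$

*for every $l\in\mathcal K$ and every choice of poles, with repetitions allowed, such that $z_{a_1}\cdots z_{a_l}=1$.*

*In particular, suppose that $\kappa_4\neq0$. Then the distance is finite if and only if all these poles are simple and, in case $\kappa_3\ne0$, no three of them (again with repetitions) have product one.*

*Proof.* For large $\lambda$, the set $\{|H|^2>\lambda\}$ lies between two unions of arcs centered at the poles, with lengths of order $\lambda^{-1/(2r_a)}$. An $l$-tuple of arcs contributes to the integrand in (4) for large $\lambda$ only if the product of its centers is one. In that case its contribution has the order of the product of the lengths, with the longest one omitted. Integrability in $\lambda$ is the stated condition.

If $\kappa_4\ne0$, the tuple $(z_a,\bar z_a,z_a,\bar z_a)$ requires $3/r_a>2$, that is, $r_a=1$. For simple poles the inequality holds when $l=4$ and fails when $l=3$. ∎

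For the oscillator $H(z)=(1-2\cos\vartheta_0\,z^{-1}+z^{-2})^{-1}$ with $0<\vartheta_0<\pi$, a triple with product one exists only when $\vartheta_0=2\pi/3$. This proves the statement in the Introduction. For the integrator, the distance is finite exactly when $\kappa_3=0$. This holds for every standardized law, by Proposition 2.1 and Theorem 4.1 with $K=4$.

## VI. Conclusions

We have determined the weighted transportation distance between a scalar linear process and a Gaussian process, up to constants that depend only on the noise law. Its square is comparable to the squared Hellinger distance plus finitely many resonance integrals, selected by the nonzero cumulants. The estimate is uniform over all weights and spectral densities, and it decides finiteness for every rational filter.

The upper bound requires a nonzero fourth cumulant, symmetry, or an absolutely continuous component. For singular asymmetric laws with $\kappa_4=0$ we have the lower bound of Theorem 2.1 and the upper bound of Theorem 4.1 with $K=4$, and these need not match. That case and the case of matrix-valued weights remain open.
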